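# A short proof of the validity of imputation-based randomization tests under interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhu, Liu and Deng (2024) proved that their imputation-based randomization test has asymptotic type I error rate at most $2\alpha$ when the likelihood ratio of the imputation distribution tends to one in $L^1$. We derive this theorem from a one-line inequality, obtained by exchanging the realized assignment with an independent copy. The proof does not use the validity of the Fisher test, the convex order, Meng's lemma or a perturbation argument. It gives the finite-sample bound $2\alpha+2\varepsilon$, where $\varepsilon$ is the expected total variation error of the imputation. The same inequality yields their convex-order theorem for oracle imputation, after a necessary correction for ties.

## 1. Introduction

When the treatment of one unit can affect the outcome of another, a null hypothesis such as "no spillover" fixes only some of the potential outcomes. The Fisher randomization test (FRT) then cannot be computed. One remedy is to condition on units and assignments for which the hypothesis is sharp (Athey et al., 2018; Basse et al., 2019). Another is to compare assignments two at a time (Zhong, 2024). Han et al. (2024) instead draw the missing outcomes at random and average the resulting Fisher $p$-values. Their main result, Theorem 2 of that paper, bounds the asymptotic type I error rate of this *imputation-based randomization test* (IRT) by $2\alpha$ when the imputation distribution is estimated well enough.

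Their proof goes through the theory of averaged $p$-values (Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020; Wang, 2024). It starts from the null distribution of the Fisher $p$-value, deduces a convex-order bound for the oracle test, and converts this to a tail bound by Meng's lemma. A perturbation lemma and a likelihood ratio calculation then carry the bound to the estimated test. More recently, Barber and Ramdas (2026) extended the factor of two to Monte Carlo $p$-values for which the data and each copy are conditionally i.i.d. That setting corresponds to oracle imputation.

A factor of two also arises from an elementary fact about tournaments: any $k$ players win at least $\binom{k}{2}$ games in total, because they play one another. This is the easy half of the theorem of Landau (1953). See Thörnblad (2016) for a continuous version and Aldous and Kolesnik (2022) for the link with the convex order. Barber et al. (2021) used this counting argument for the jackknife+, and Zhong (2024) and Sudijono et al. (2026) used it for randomization tests. Zhong's argument, which concerns interference with fixed outcomes and no random imputation, is the closest predecessor of ours.

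In this paper, we prove the main theorem of Han et al. by a single application of a weighted form of Landau's inequality. Our contribution is the choice of weight: the indicator of rejection multiplied by the likelihood ratio truncated at one. This weight handles randomization, averaging and estimation error together, so no result about the oracle test is needed. The resulting bound holds in finite samples and has a total variation term, like the bounds of Berrett et al. (2020) for conditional independence tests. We also recover the remaining theoretical results of Han et al.

## 2. Preliminaries

### 2.1. The Null Hypothesis and the Observed Data

There are $N$ units. The realized assignment $Z$ is drawn from a known design $F$ on a finite set $\mathcal Z$. Under assignment $z$, unit $i$ receives exposure $m_i(z)$ and shows the outcome $Y_i(m_i(z))$. For two exposures $a$ and $b$, the null hypothesis is
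$$H_0:\quad Y_i(a)=Y_i(b)=:\theta_i,\qquad 1\le i\le N.$$
The experiment reveals $\theta_i$ only for $i$ in $O=\{i:m_i(Z)\in\{a,b\}\}$. Write $\theta^{\rm obs}$ and $\theta^{\rm mis}$ for the revealed and hidden parts of $\theta=(\theta_1,\dots,\theta_N)$, and let $D=(Z,\theta^{\rm obs})$. We work in the model of Han et al.

**Assumption 1.** The hypothesis $H_0$ holds, the $\theta_i$ are i.i.d. with density $g$, and $Z\sim F$ is independent of $\theta$.

For discrete outcomes, read "density" as "probability mass function" and integrals as sums. No other change is needed below.

### 2.2. Imputation-based Randomization Test

Let $T(z,\theta)$ be any real measurable statistic, such as the absolute difference in means between the two exposure groups. The Fisher $p$-value for a complete vector $\theta$ is
$$p_{\rm SI}(z;\theta)=\sum_{z'\in\mathcal Z}F(z')\,I\{T(z',\theta)\ge T(z,\theta)\}.$$
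Let $\hat g(\cdot\mid\theta^{\rm obs})$ be a density that estimates $g$. For $x=(x_i)_{i\notin O}$, let $\theta^x$ be the completion of $\theta^{\rm obs}$ by $x$, and put
$$G(x)=\prod_{i\notin O}g(x_i),\qquad \hat G(x)=\prod_{i\notin O}\hat g(x_i\mid\theta^{\rm obs}).$$
The oracle and estimated IRT $p$-values are
$$p_o=\int p_{\rm SI}(Z;\theta^x)\,G(x)\,dx,\qquad \hat p=\int p_{\rm SI}(Z;\theta^x)\,\hat G(x)\,dx,$$
and their difference is $\Delta=\hat p-p_o$. Under Assumption 1, $G$ is the conditional density of $\theta^{\rm mis}$ given $D$. Hence
$$p_o=\mathbb E\{p_{\rm SI}(Z;\theta)\mid D\}.\tag{1}$$

The likelihood ratio $L=\hat G(\theta^{\rm mis})/G(\theta^{\rm mis})$ is defined almost surely. The hypothesis of the main theorem of Han et al. is
$$\mathbb E|L-1|\to0\quad\text{as }N\to\infty.\tag{2}$$
They write (2) with the observed units listed first. This does not change the expectation, because the $\theta_i$ are i.i.d. given $Z$.

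## 3. Validity by Exchanging Two Assignments

### 3.1. Methodology

Draw a second assignment $Z'\sim F$, independently of $(Z,\theta)$. Compare the two assignments on the true vector $\theta$, giving half a point for a tie:
$$S=I\{T(Z',\theta)>T(Z,\theta)\}+\tfrac12\,I\{T(Z',\theta)=T(Z,\theta)\}.$$
The Fisher $p$-value counts ties in full, so
$$p_{\rm SI}(Z;\theta)\ge\mathbb E(S\mid Z,\theta).\tag{3}$$
Exchanging $Z$ and $Z'$ turns $S$ into $1-S$. This symmetry gives the weighted Landau inequality on which our results rest.

**Lemma 1.** *For every measurable weight $w=w(Z,\theta)$ with values in $[0,1]$,*
$$\mathbb E(Sw)\ge\tfrac12(\mathbb Ew)^2.$$

To see where the factor of two comes from, suppose the oracle test rejects with probability $r$. The integral of $p_o$ over the rejection event is at most $\alpha r$ by definition, and at least $r^2/2$ by Lemma 1. Thus $r\le2\alpha$. For the estimated test, we make the same comparison on the mass that $G$ and $\hat G$ have in common.

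### 3.2. Theoretical Results

The theorems and corollaries below are numbered to match their counterparts in Han et al. The main result is Theorem 2, and its proof uses only Lemma 1. All proofs are in the Supplementary Material.

We begin with oracle imputation. Let $\tilde p_o=\mathbb E(S\mid D)$. This is the oracle IRT $p$-value with ties counted by one half, as in the mid-$p$-value of Lancaster (1952). Let $\tau=\mathbb P\{T(Z',\theta)=T(Z,\theta)\}$, and let $U$ be uniform on $[0,1]$.

**Theorem 1.** *Under Assumption 1, for every convex $h:[0,1]\to\mathbb R$,*
$$\mathbb E\tilde p_o=\tfrac12,\qquad \mathbb Eh(\tilde p_o)\le\mathbb Eh(U).\tag{4}$$
*Moreover, $\mathbb Ep_o=(1+\tau)/2$. If all chords of $h$ have slope at most $c$, where $c\ge0$, then*
$$\mathbb Eh(p_o)\le\mathbb Eh(U)+c\tau/2.$$
*In particular, $\mathbb Eh(p_o)\le\mathbb Eh(U)$ for every nonincreasing convex $h$.*

Han et al. state (4) for $p_o$ itself, treating the Fisher $p$-value as exactly uniform. This needs the correction above: $\tau\ge\mathbb P(Z'=Z)>0$, so $\mathbb Ep_o$ always exceeds $1/2$. For example, take two units without interference and treat exactly one at random. The absolute difference in means is $|\theta_1-\theta_2|$ under both assignments, and $p_o\equiv1$. Their type I error bounds are unaffected.

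With no missing outcomes, (4) is the known convex-order property of mid-$p$-values (Hwang and Yang, 2001; Rubin-Delanchy et al., 2019). The general case also follows quickly from that property by Jensen's inequality. Our proof obtains it directly from Lemma 1.

**Corollary 1.** *Under Assumption 1, for every statistic $q=q(D)\in[0,1]$ and every $\alpha\in(0,1)$,*
$$\mathbb P(q\le\alpha)\le2\alpha+\sqrt{2\,\mathbb E|q-p_o|}.$$

Taking $q=p_o$ gives the oracle bound $2\alpha$. By bounded convergence, the same bound holds asymptotically whenever $q-p_o=o_p(1)$, which is Lemma 1 of Han et al.

We now turn to estimated imputation. Define
$$\varepsilon=\mathbb E(1-L)_+=\mathbb E\Big\{1-\int\min(G,\hat G)\,dx\Big\}.\tag{5}$$
This is the expected total variation distance between $G$ and $\hat G$.

**Theorem 2.** *Under Assumption 1, for every $N$ and every $\alpha\in(0,1)$,*
$$\mathbb P(\hat p\le\alpha)\le2\alpha+2\varepsilon,\qquad \mathbb E|\Delta|\le\varepsilon.$$
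*In particular, condition (2) implies that $\Delta=o_p(1)$ and*
$$\limsup_{N\to\infty}\mathbb P(\hat p\le\alpha)\le2\alpha.\tag{6}$$

The last sentence is the full statement of Theorem 2 of Han et al., for both continuous and discrete outcomes. The design and the statistic are arbitrary, and $\hat g$ may put mass where $g$ vanishes.

Because $\varepsilon$ is an expected total variation distance, their normal example needs no second-moment calculation for $L$. Their requirement that $|O|$ be deterministic can also be dropped.

**Corollary 2.** *Under Assumption 1, let $g$ be the $\mathcal N(\mu,\sigma^2)$ density with $\sigma^2$ known. Let $\hat g$ be the posterior predictive density under a fixed prior $\mathcal N(\mu_0,\sigma_0^2)$ for $\mu$. If the missing rate $1-|O|/N$ tends to zero in probability, then $\varepsilon\to0$ and (6) holds.*

## 4. Discussion

The $2\alpha$ guarantee for IRT follows from the symmetry between two independent assignments. The proof never ranks the assignments or identifies the distribution of a $p$-value. It therefore applies unchanged if $p_{\rm SI}$ and $S$ are defined by comparing $T(z',z,\theta)$ with $T(z,z',\theta)$, for a pairwise statistic of the kind used by Zhong (2024). In that case the unaveraged quantity $p_{\rm SI}$ need not be a valid $p$-value.

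Like the original theorem, Theorem 2 concerns the exact average $\hat p$ and not its Monte Carlo approximation. It also does not cover imputation from the empirical distribution when $g$ is continuous, since the two distributions are then mutually singular.

## References

Aldous, D. and Kolesnik, B. (2022). To stay discovered: On tournament mean score sequences and the Bradley–Terry model. *Stochastic Processes and their Applications*. arXiv:1811.06662.

Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact $p$-values for network interference. *Journal of the American Statistical Association*, 113:230–240.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49:486–507.

Barber, R. F. and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.

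Basse, G. W., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. *Biometrika*, 106:487–494.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *Journal of the Royal Statistical Society, Series B*, 82:175–197.

Han, T., Zhu, K., Liu, H. and Deng, K. (2024). Imputation-based randomization tests for randomized experiments with interference. arXiv:2411.08352.

Hwang, J. T. G. and Yang, M.-C. (2001). An optimality theory for mid $p$-values in $2\times2$ contingency tables. *Statistica Sinica*, 11:807–826.

Lancaster, H. O. (1952). Statistical control of counting experiments. *Biometrika*, 39:419–422.

Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bulletin of Mathematical Biophysics*, 15:143–148.

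Meng, X.-L. (1994). Posterior predictive $p$-values. *Annals of Statistics*, 22:1142–1160.

Rubin-Delanchy, P., Heard, N. A. and Lawson, D. J. (2019). Meta-analysis of mid-$p$-values: some new results based on the convex order. *Journal of the American Statistical Association*. arXiv:1505.05068.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14:623–632.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Thörnblad, E. (2016). Tournament limits: Degree distributions, score functions and self-converseness. arXiv:1611.09579.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. *Biometrika*, 107:791–808.

Wang, R. (2024). Testing with $p^*$-values: Between $p$-values, mid $p$-values, and $e$-values. *Bernoulli*. arXiv:2010.14010.

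Zhong, L. (2024). Unconditional randomization tests for interference. arXiv:2409.09243.

---

# Supplementary Material

Sections A.1 and A.4 together form the complete proof of the main theorem.

## A. Proofs

### A.1. Proof of Lemma 1

Put $w'=w(Z',\theta)$. Exchanging $Z$ and $Z'$ preserves the law of $(Z,Z',\theta)$ and turns $Sw$ into $(1-S)w'$. Therefore
$$2\,\mathbb E(Sw)=\mathbb E\{Sw+(1-S)w'\}\ \ge\ \mathbb E(ww')=\mathbb E\big[\{\mathbb E(w\mid\theta)\}^2\big]\ \ge\ (\mathbb Ew)^2.$$
The first inequality holds because $w$ and $w'$ are both at least $ww'$. The equality after it holds because they are i.i.d. given $\theta$. The last inequality says that a variance is nonnegative. ∎

### A.2. Proof of Theorem 1

Since $S$ and $1-S$ have the same law, $\mathbb E\tilde p_o=\mathbb ES=1/2$. For $t\in[0,1]$, let $A=\{\tilde p_o\le t\}$ and $r=\mathbb P(A)$. The event $A$ is determined by $D$, so Lemma 1 with $w=I_A$ gives
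$$\mathbb E(t-\tilde p_o)_+=tr-\mathbb E(SI_A)\le tr-\tfrac12r^2\le\tfrac12t^2=\mathbb E(t-U)_+.$$
A continuous piecewise linear convex function is an affine function plus a nonnegative combination of functions $u\mapsto(t-u)_+$. Hence (4) holds for such functions.

A general convex $h$ lies below its convex linear interpolant $h_k$ at the points $0,1/k,\dots,1$. Thus $\mathbb Eh(\tilde p_o)\le\mathbb Eh_k(U)$. The right side is a trapezoidal sum, and it tends to $\mathbb Eh(U)$ because $h$ is bounded on $[0,1]$ and continuous on $(0,1)$. This proves (4).

By (1),
$$p_o-\tilde p_o=\tfrac12\,\mathbb P\{T(Z',\theta)=T(Z,\theta)\mid D\},$$
which is nonnegative with mean $\tau/2$. The remaining claims follow from this and from $h(p_o)\le h(\tilde p_o)+c(p_o-\tilde p_o)$. ∎

### A.3. Proof of Corollary 1

Let $A=\{q\le\alpha\}$ and $r=\mathbb P(A)$. By Lemma 1, (3) and (1),
$$\tfrac12r^2\le\mathbb E(SI_A)\le\mathbb E(p_oI_A)\le\alpha r+\mathbb E|q-p_o|.$$
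So either $r\le2\alpha$, or $(r-2\alpha)^2\le r(r-2\alpha)\le2\,\mathbb E|q-p_o|$. ∎

### A.4. Proof of Theorem 2

Put $M=\min(1,L)$, so that $\mathbb E(1-M)=\varepsilon$, and write $p=p_{\rm SI}(Z;\theta)$. Since $G$ is the conditional density of $\theta^{\rm mis}$ given $D$,
$$\hat p\ \ge\int p_{\rm SI}(Z;\theta^x)\min\{G(x),\hat G(x)\}\,dx=\mathbb E(pM\mid D).\tag{A1}$$

Let $A=\{\hat p\le\alpha\}$, $r=\mathbb P(A)$ and $w=MI_A$. Then $0\le w\le1$ and $\mathbb Ew\ge r-\varepsilon$. Using in turn the definition of $A$, (A1), (3) and Lemma 1,
$$\alpha r\ \ge\ \mathbb E(\hat pI_A)\ \ge\ \mathbb E(pw)\ \ge\ \mathbb E(Sw)\ \ge\ \tfrac12(\mathbb Ew)^2\ \ge\ r\,\mathbb Ew-\tfrac12r^2\ \ge\ r\big(\tfrac12r-\varepsilon\big).$$
Hence $r\le2\alpha+2\varepsilon$.

For the bound on $\Delta$, subtract (1) from (A1) and use $p\le1$ to get $\Delta\ge-\mathbb E(1-M\mid D)$. The same argument with $1-p_{\rm SI}$ in place of $p_{\rm SI}$ gives $-\Delta\ge-\mathbb E(1-M\mid D)$. Thus $\mathbb E|\Delta|\le\varepsilon$. Both asymptotic claims follow because $\varepsilon\le\mathbb E|L-1|$. ∎

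### A.5. Proof of Corollary 2

Put $n=|O|$, $\kappa=\sigma^2/\sigma_0^2$, $v=1/(n+\kappa)$ and $d=(\mu_0-\mu)^2/\sigma_0^2$. The posterior predictive distribution is $\mathcal N(\hat\mu,\sigma^2(1+v))$, where $\hat\mu=v(\kappa\mu_0+\sum_{i\in O}\theta_i)$. Its Kullback–Leibler divergence from $g$ is
$${\rm KL}(\hat g\,\|\,g)=\tfrac12\big\{v-\log(1+v)+(\hat\mu-\mu)^2/\sigma^2\big\}.$$
Since $\mathbb E\{(\hat\mu-\mu)^2\mid Z\}/\sigma^2=v^2(n+\kappa d)\le(1+d)v$, we have
$$\mathbb E\{{\rm KL}(\hat g\,\|\,g)\mid Z\}\le(2+d)v/2.$$

Divergences add over products, so ${\rm KL}(\hat G\,\|\,G)=(N-n)\,{\rm KL}(\hat g\,\|\,g)$. Pinsker's inequality states that the total variation distance between two distributions is at most $({\rm KL}/2)^{1/2}$ (Tsybakov, 2009, Lemma 2.5). Together with (5) and the Cauchy–Schwarz inequality given $Z$, it yields
$$\varepsilon\le\mathbb E\min\Bigg\{1,\ \frac12\sqrt{\frac{(2+d)(N-n)}{n+\kappa}}\Bigg\}.$$
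Since $n/N\to1$ in probability, the right side tends to zero by bounded convergence. Theorem 2 now gives (6). ∎
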